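# VARIATIONAL FORMULAS FOR RÉNYI DIVERGENCE RATES UNDER EXPONENTIAL φ-MIXING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** For stationary finite state Markov chains, Anantharam expressed Rényi divergence rates through relative entropy rates. He combined this with Varadhan's formula to obtain a rate version of the variational formula of Atar, Chowdhary and Dupuis. We ask whether that conclusion survives where its two ingredients fail. With rates defined as upper limits, and optimizing over all stationary processes, we show that it does. For orders $\alpha>1$ it holds for every exponentially φ-mixing process and every function of a stationary geometrically ergodic Markov chain. For $\alpha<1$, $\alpha\ne0$, it holds for every stationary process for which the exponential integral has a limiting growth rate.

We also exhibit Anantharam's characterization as the limit of a family of formulas in which the two relative entropies are replaced by Rényi divergences. The limiting formula can fail for an i.i.d. reference process. The formulas in the family hold for a reference process with either mixing property above and an arbitrary second stationary process, at all orders in $(0,1)$ and all but at most two orders outside $[0,1]$.

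The exponential rate is sharp. For every subexponential rate we construct a finite alphabet process, φ-mixing at that rate, for which the first formula fails at every order above one and the second at every order in $(0,1)$.

## 1 Introduction

Rényi divergences allow estimates for rare events to be transferred from one probabilistic model to another. The tool for this is the variational formula of Atar, Chowdhary and Dupuis [3], which supplies an inequality and says that it cannot be improved. For stochastic processes the inequality passes to rates, and in that form it gives robust large deviation bounds over non-Markovian classes of models [2]. Its optimality does not pass to rates so easily, since the optimizers for different time horizons need not come from one stationary process.

Anantharam [1] settled the matter for stationary finite state Markov chains. In the notation of Section 2, he extended a formula of Shayevitz [13] to

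$$R_\alpha(\nu\|\theta)=\operatorname*{ext}_\mu\Big(\frac1\alpha D(\mu\|\theta)-\frac1{\alpha-1}D(\mu\|\nu)\Big). \tag{1}$$

The extremum is an infimum for $0<\alpha<1$ and a supremum otherwise, under suitable absolute continuity constraints. He combined (1) with Varadhan's formula

$$K_1(g;\theta)=\sup_\mu\Big(\int g\,d\mu-D(\mu\|\theta)\Big), \tag{2}$$

where $K_a(g;\theta)$ is $1/a$ times the growth rate of the exponential integral of $ag$ along $\theta$. The outcome is

$$K_\alpha(g;\theta)=\sup_\nu\big(K_{\alpha-1}(g;\nu)-R_\alpha(\nu\|\theta)\big). \tag{3}$$

He closes by asking how far (1) extends to general stationary processes.

Our question is a different one, suggested by the order of these deductions: *does (3) need (1) and (2)?* One might expect so, since (2) is the formal limit of (3) as $\alpha\to1$, and (2) is fragile. Cuneo, Jakšić, Pillet and Shirikyan [8] obtain the large deviation principle behind (2) under upper and lower decoupling conditions. They treat Rényi divergence rates under a decoupling condition on both processes. Bryc and Dembo [6] prove a large deviation principle under φ-mixing at a faster than exponential rate, and Doeblin chains show that an exponential rate is not enough; see also [4]. The dual form of the formula of [3], developed in [5], concerns a fixed probability space. We know of no treatment of (3) in a setting where (2) fails.

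We find that (3) is considerably more robust than (2). For $\alpha>1$ exponential φ-mixing suffices, and no slower rate does. For $\alpha<1$ no mixing is needed. The same method repairs (1). After an arbitrarily small change in the orders of the two divergences on its RHS, it holds, apart from at most two values of $\alpha$, with a mixing assumption on only one of the two processes.

The reason is as follows. To attain (2), a competitor must make the relevant rare behavior typical, which the reference process may not permit. To attain (3) with $\alpha>1$, it is enough to raise the probability of that behavior from $q$ to about $q^{1-1/\alpha}$. Under exponential φ-mixing one stationary process can do this at all horizons, at an arbitrarily small Rényi divergence rate.

Definitions are collected in Section 2, and the two variational formulas are stated in Section 3. Section 4 deduces the cases that require mixing from a domination theorem, which is proved in Section 5. Section 6 states the sharpness result and constructs the process behind it, and Section 7 contains its proof. Section 8 lists what remains open. Three shorter arguments are placed in appendices.

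## 2 Setup

Let $S$ be a standard Borel space and $\mathcal P_s$ the set of shift invariant probability measures on $S^{\mathbb Z}$. For $\theta\in\mathcal P_s$, the law of $(X_1,\dots,X_n)$ is denoted $\theta_n$. We write $\preceq$ for absolute continuity. Logarithms are natural.

Let $P,Q$ be probability measures with densities $p,q$ relative to a common measure, and let $a\in\mathbb R\setminus\{0,1\}$. Put
$$H_a(P\|Q):=\int_{\{pq>0\}}p^aq^{1-a},$$
except that $H_a:=\infty$ if $a>1$ and $P\not\preceq Q$, or if $a<0$ and $Q\not\preceq P$. With the normalization of [1, 3], the Rényi divergence is
$$R_a(P\|Q):=\frac1{a(a-1)}\log H_a(P\|Q)\in[0,\infty].$$

We use the following standard facts [3, 9]. We have $R_a(P\|Q)=R_{1-a}(Q\|P)$. The function $aR_a$ is nondecreasing for $a>0$, and $\log H_a$ is convex on $(1,\infty)$. Passing to marginals does not increase $R_a$. For bounded measurable $G$ and $\alpha\notin\{0,1\}$, [3, eqn. (2.7)] gives

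$$\frac1{\alpha-1}\log\int e^{(\alpha-1)G}dP\le\frac1\alpha\log\int e^{\alpha G}dQ+R_\alpha(P\|Q). \tag{4}$$

If $a>1$ and $R_a(P\|Q)<\infty$, Hölder's inequality gives

$$P(B)\le e^{(a-1)R_a(P\|Q)}\,Q(B)^{1-1/a}. \tag{5}$$

A *local function* is a bounded measurable $g:S^k\to\mathbb R$, for some $k\geq 1$. We write $\|g\|$ for its supremum norm and set $G_n:=\sum_{i=1}^{n-k+1}g(X_i,\dots,X_{i+k-1})$. As in [2], rates are upper limits. For $\nu,\theta\in\mathcal P_s$,

$$R_a(\nu\|\theta):=\limsup_{n\to\infty}\frac1nR_a(\nu_n\|\theta_n),\qquad K_a(g;\theta):=\limsup_{n\to\infty}\frac1{an}\log\int e^{aG_n}d\theta_n, \tag{6}$$

the latter for all $a\neq0$. The relative entropy rate $D(\nu\|\theta)$ is defined in the same way. We say that a rate *is a limit* if the sequence defining it converges.

**Remark 1.** Call $\alpha\notin\{0,1\}$ *regular* for $(\nu,\theta)$ if $a\mapsto R_a(\nu\|\theta)\in[0,\infty]$ is continuous at $\alpha$. On $(0,1)$ the function $aR_a$ is nondecreasing and $(1-a)R_a$ is nonincreasing, so every $\alpha\in(0,1)$ is regular. On $(1,\infty)$ the function $a(a-1)R_a$ is convex and nondecreasing, so it has at most one discontinuity. The same is true on $(-\infty,0)$ by symmetry. Thus at most two orders are not regular.

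The φ-mixing coefficient $\phi(L)$ of $\theta$ is the least constant such that
$$|\theta(B\mid X_t,\ t\le0)-\theta(B)|\le\phi(L)\quad\text{a.s., for every }B\in\sigma(X_t,\ t>L).$$

Our positive results hold under a condition weaker than exponential decay of $\phi$. Call $\theta\in\mathcal P_s$ *exponentially forgetful* if it is the law of a process $(X_t)$ adapted to a filtration $(\mathcal G_t)_{t\in\mathbb Z}$, and there are constants $C_0\ge1$, $c_0>0$ and $\mathcal G_t$-measurable variables $V_t\ge1$ with $\mathbb EV_t\le C_0$, such that

$$\big|\mathbb P\big((X_{t+L+1},\dots,X_{t+L+m})\in B\mid\mathcal G_t\big)-\theta_m(B)\big|\le C_0e^{-c_0L}V_t, \tag{7}$$

$$\mathbb E[V_{t+L}\mid\mathcal G_t]\le C_0+C_0e^{-c_0L}V_t, \tag{8}$$

for all $t\in\mathbb Z$, $L\ge0$, $m\geq 1$ and measurable $B\subseteq S^m$.

**Remark 2.** An exponentially φ-mixing process is exponentially forgetful, with $V_t=1$. So is any function $X_t=f(Y_t)$ of a stationary geometrically ergodic Markov chain on a general state space. We understand geometric ergodicity in its usual $V$-uniform form [11, Chaps. 15–16]. That is, the kernel $P$ and stationary law $\pi$ satisfy
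$$\sup_{|h|\le V}|P^Lh(y)-\pi(h)|\le Ce^{-cL}V(y)$$
for some $\pi$-integrable $V\ge1$. One then takes $V_t=V(Y_t)$ and the filtration of the chain.

## 3 Statement of the main results

The first result answers the question of the introduction.

**Theorem 1.** *Let $\theta\in\mathcal P_s$ and let $g$ be a local function. Then*
$$K_\alpha(g;\theta)=\sup_{\nu\in\mathcal P_s}\big(K_{\alpha-1}(g;\nu)-R_\alpha(\nu\|\theta)\big)$$
*in each of the following cases.*

*(i) $\alpha>1$ and $\theta$ is exponentially forgetful.*

*(ii) $\alpha<1$, $\alpha\ne0$, and $K_\alpha(g;\theta)$ is a limit.*

*In case (i) the supremum may be restricted to $R_\alpha(\nu\|\theta)\le\epsilon$, for any $\epsilon>0$.* □

For the second result, take $\alpha\notin\{0,1\}$ and $\beta>\max(1,\alpha)$. Define $\gamma$ by

$$\frac\alpha\beta+\frac{1-\alpha}\gamma=1,\qquad\text{that is,}\qquad\gamma=\frac{\beta(1-\alpha)}{\beta-\alpha}. \tag{9}$$

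Then $1<\gamma<\beta$ if $\alpha<0$, while $0<\gamma<1$ if $0<\alpha<1$, and $\gamma<0$ if $\alpha>1$. Given $\nu,\theta\in\mathcal P_s$, and $\mu\in\mathcal P_s$ with $R_\beta(\mu\|\theta)<\infty$, put

$$J(\mu):=\frac\beta\alpha R_\beta(\mu\|\theta)-\frac\beta{\alpha-\beta}R_\gamma(\mu\|\nu). \tag{10}$$

**Theorem 2.** *Let $\theta$ be exponentially forgetful and let $\nu\in\mathcal P_s$ be arbitrary. Let $\alpha$ be regular for $(\nu,\theta)$, and let $\beta>\max(1,\alpha)$. If $\alpha>0$, then*

$$R_\alpha(\nu\|\theta)=\inf_{\{\mu\in\mathcal P_s\,:\,R_\beta(\mu\|\theta)<\infty\}}J(\mu), \tag{11}$$

*and if $\alpha<0$, then*

$$R_\alpha(\nu\|\theta)=\sup_{\{\mu\in\mathcal P_s\,:\,R_\beta(\mu\|\theta)<\infty\}}J(\mu). \tag{12}$$

*In both cases the extremum may be restricted to $R_\beta(\mu\|\theta)\le\epsilon$, for any $\epsilon>0$.* □

**Remark 3.** Setting $\beta=1$ in (9) gives $\gamma=1$, and with $R_1=D$ the functional (10) becomes the one in (1). For $\alpha<1$ we may take $\beta$ as close to $1$ as we like. For $\alpha>1$ the formula close to (1) is (12) applied to $R_{1-\alpha}(\theta\|\nu)$, and the process that has to be forgetful is then $\nu$.

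Neither theorem extends to the endpoint at which relative entropies appear. The next proposition is proved in Appendix C. Its first part is in the spirit of the examples of [4, 6].

**Proposition 1.** *Let the extrema in (1) and (2) range over $\mathcal P_s$.*

*(i) There are an exponentially φ-mixing $\theta$ on three letters and a function $g$ for which $K_1(g;\theta)$ is a limit and (2) fails.*

*(ii) There are an i.i.d. binary $\theta$ and a stationary $\nu$ such that, for every $0<\alpha<1$, $R_\alpha(\nu\|\theta)$ is a limit and (1) fails.* □

## 4 Discussion

One inequality in each theorem holds for all stationary processes. For Theorem 1 it follows from (4). For Theorem 2 it is the following consequence of Hölder's inequality, checked in Appendix A. For $\alpha>1$ and a fixed horizon it is Mironov's weak triangle inequality [12, Prop. 11].

**Lemma 1.** *Let $\mu,\nu,\theta\in\mathcal P_s$ with $R_\beta(\mu\|\theta)<\infty$. Then $R_\alpha(\nu\|\theta)\le J(\mu)$ if $\alpha>0$, and $R_\alpha(\nu\|\theta)\ge J(\mu)$ if $\alpha<0$.* □

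What remains is to produce good stationary competitors. For Theorem 1(ii) a direct construction is given in Appendix B. In all other cases the competitors come from the next theorem. Note that it assumes no consistency among the functions $F_n$.

**Theorem 3.** *Let $\theta$ be exponentially forgetful, $1<\beta<b<\infty$, and $\epsilon>0$. There are constants $c>0$ and $C<\infty$ with the following property. For any measurable $F_n:S^n\to[0,\infty)$, $n\ge1$, with $\int F_n^b\,d\theta_n\le1$, there is $\mu\in\mathcal P_s$ such that*

$$\mu_n\ge cn^{-3}F_n\theta_n\quad\text{and}\quad R_\beta(\mu_n\|\theta_n)\le\epsilon n+C\qquad\text{for all }n\ge1. \tag{13}$$ □

We assume Theorem 3 for the rest of this section.

*Proof of Theorem 1(i).* Fix $b>\alpha$ and $\epsilon>0$. Put
$$y_n:=\frac1\alpha\log\int e^{\alpha G_n}d\theta_n,\qquad F_n:=e^{(\alpha/b)(G_n-y_n)}.$$
Then $\int F_n^b\,d\theta_n=1$. Since $|G_n-y_n|\le2n\|g\|$, we have $F_n\ge e^{G_n-y_n-n\eta}$, where $\eta:=2(1-\alpha/b)\|g\|$. Theorem 3, with $\beta=\alpha$, gives $\nu\in\mathcal P_s$ with $R_\alpha(\nu\|\theta)\le\epsilon$ and
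$$\int e^{(\alpha-1)G_n}d\nu_n\ge cn^{-3}e^{(\alpha-1)y_n-n\eta}.$$
Hence
$$K_{\alpha-1}(g;\nu)-R_\alpha(\nu\|\theta)\ge K_\alpha(g;\theta)-\frac\eta{\alpha-1}-\epsilon.$$
Let $b\downarrow\alpha$ and $\epsilon\downarrow0$. □

*Proof of Theorem 2.* For $b>\beta$ define $a$ by
$$a(1-\gamma/b)=1-\gamma.$$
Then $a$ lies in the same component of $\mathbb R\setminus\{0,1\}$ as $\alpha$, and $a\to\alpha$ as $b\downarrow\beta$. Let $\nu_n'$ be the density, with respect to $\theta_n$, of the absolutely continuous part of $\nu_n$.

Suppose first that $\alpha>0$. By Lemma 1 we may assume $R_\alpha(\nu\|\theta)<\infty$. By regularity, $R_a(\nu\|\theta)<\infty$ when $b$ is close to $\beta$. So
$$z_n:=H_a(\nu_n\|\theta_n)=\int(\nu_n')^a\,d\theta_n\in(0,\infty).$$
Apply Theorem 3 to $F_n:=((\nu_n')^a/z_n)^{1/b}$, and let $\mu$ be the resulting process. By the definition of $a$,
$$\int_{\{\nu_n'>0\}}F_n^\gamma(\nu_n')^{1-\gamma}d\theta_n=z_n^{1-\gamma/b}.$$
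If $0<\gamma<1$, this gives $H_\gamma(\mu_n\|\nu_n)\ge(cn^{-3})^\gamma z_n^{1-\gamma/b}$. If $\gamma<0$, then $\nu_n\preceq F_n\theta_n\preceq\mu_n$ and the reverse inequality holds. In either case, taking logarithms and dividing by $\gamma(\gamma-1)n$ yields
$$R_\gamma(\mu\|\nu)\le\frac{1-a}\gamma R_a(\nu\|\theta).$$
Since $\beta/(\beta-\alpha)=\gamma/(1-\alpha)$, we get
$$J(\mu)\le\frac\beta\alpha\epsilon+\frac{1-a}{1-\alpha}R_a(\nu\|\theta).$$
Letting $\epsilon\downarrow0$ and $b\downarrow\beta$ proves (11).

Now suppose that $\alpha<0$. If $\theta_n\not\preceq\nu_n$ for some $n$, then $J(\theta)=\infty$ and we are done. Otherwise $\nu_n'>0$ holds $\theta_n$-a.s. for all $n$. Define $z_n$ and $F_n$ as before, with one change. If $\int(\nu_n')^ad\theta_n=\infty$, first restrict $(\nu_n')^a$ to a set on which its integral is finite but exceeds $e^{n^2}$. In all cases,
$$\limsup_{n\to\infty}\frac{\log z_n}{a(a-1)n}=R_a(\nu\|\theta).$$
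Here $\gamma>1$ and $H_\gamma(\mu_n\|\nu_n)\ge(cn^{-3})^\gamma z_n^{1-\gamma/b}$, so
$$J(\mu)\ge-\frac\beta{|\alpha|}\epsilon+\frac{1-a}{1-\alpha}R_a(\nu\|\theta).$$
The same passage to the limit proves (12). □

Theorem 3 also shows that the robust bound of [2, eqn. (2.8)] is exact for vanishingly small stationary perturbations, whatever the events considered.

**Corollary 1.** *Let $\theta$ be exponentially forgetful, $\alpha>1$, and $A_n\subseteq S^n$ measurable. Then*
$$\lim_{\epsilon\downarrow0}\ \sup_{\{\nu\in\mathcal P_s:\,R_\alpha(\nu\|\theta)\le\epsilon\}}\ \limsup_{n\to\infty}\frac{\log\nu_n(A_n)}n=\frac{\alpha-1}\alpha\limsup_{n\to\infty}\frac{\log\theta_n(A_n)}n.$$

*Proof.* The upper bound follows from (5). For the lower bound take $F_n:=\theta_n(A_n)^{-1/b}1_{A_n}$ in Theorem 3, with $F_n:=0$ if $A_n$ is null, and let $b\downarrow\alpha$. □

## 5 Proof of Theorem 3

We first treat a single event, by tilting the process repeatedly towards it. A separation argument then passes from events to functions, and a mixture handles all horizons at once.

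Fix $p\in(\beta,b)$, put $\sigma:=1-1/p$, and choose $\sigma_-$ and $\sigma_+$ with
$$1-1/\beta<\sigma_-<\sigma<\sigma_+<1-1/b.$$
Put $\delta:=(\beta-1)\epsilon$ and $C_1:=108C_0^2$. We use twice the elementary fact that, for $f\geq 0$ on a probability space and $1\le u<v$,

$$\mathbb P(f>x)\le(A/x)^v\ \text{ for all }x>0\quad\Longrightarrow\quad\|f\|_u\le C(u,v)A. \tag{14}$$

Let $\mathcal C$ be the set of sequences $(\mu_m)_{m\ge1}$, with $\mu_m$ a probability measure on $S^m$, such that

$$\mu_m(B)\le C_1e^{\delta m}\theta_m(B)^{\sigma_-}\qquad\text{for all }m\text{ and all measurable }B\subseteq S^m. \tag{15}$$

Let $\mu_m':=d\mu_m/d\theta_m$. Taking $B=\{\mu_m'>x\}$ gives
$$\theta_m(\mu_m'>x)\le(C_1e^{\delta m}/x)^{1/(1-\sigma_-)}.$$
Since $1/(1-\sigma_-)>\beta$, (14) gives $\|\mu_m'\|_\beta\le C_2e^{\delta m}$. Every element of $\mathcal C$ therefore satisfies the second inequality in (13).

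The spaces $L^\beta(\theta_m)$ are reflexive, so the convex set $\mathcal C$ is compact in the product of their weak topologies. Let $\mathcal C_s$ be its closed convex subset on which, for each $m$, the marginals of $\mu_{m+1}$ on the first and on the last $m$ coordinates both equal $\mu_m$. By Kolmogorov's theorem we may view $\mathcal C_s$ as a subset of $\mathcal P_s$. It contains $\theta$.

**Lemma 2.** *There is $c_1>0$ such that, for every $n$ and every measurable $A\subseteq S^n$, some $\mu\in\mathcal C_s$ satisfies $\mu_n(A)\ge c_1\theta_n(A)^{\sigma_+}/n$.*

*Proof.* Put $M:=(12C_0)^{1/\sigma}$. Fix a positive integer $L_0$, independent of $n$ and $A$, with

$$C_0Me^{-c_0L_0}\le\tfrac12,\qquad3C_0e^{-c_0\sigma L_0}\le\tfrac12,\qquad\frac{\log3}{L_0}\le\min\{\delta,\ c_0(\sigma-\sigma_-)\}. \tag{16}$$

We may assume $q:=\theta_n(A)>0$. Let $L:=L_0+\lceil c_0^{-1}\log(1/q)\rceil$, and cut time into blocks of length $h:=L+n$. Put
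$$A_j:=\{(X_{jh+L+1},\dots,X_{(j+1)h})\in A\},\qquad q_j:=\mathbb P(A_j\mid\mathcal G_{jh}),\qquad\Gamma_j:=\{V_{jh}\le M\}.$$
By (7) and (16), $q_j\ge q/2$ on $\Gamma_j$.

Fix $N\ge1$. For $0\le j<N$ define
$$\Lambda_j:=1-q^\sigma+q^\sigma1_{A_j}/q_j\ \text{ on }\Gamma_j,\qquad\Lambda_j:=1\ \text{ off }\Gamma_j.$$
For all other $j$ put $\Lambda_j:=1$. Each $\Lambda_j$ is nonnegative and $\mathcal G_{(j+1)h}$-measurable, and
$$\mathbb E[\Lambda_j\mid\mathcal G_{jh}]=1,\qquad\mathbb E[\Lambda_j^p\mid\mathcal G_{jh}]^{1/p}\le1+q^\sigma(q/2)^{-\sigma}\le3.$$
Let $\mathbb Q$ have density $\prod_j\Lambda_j$ with respect to $\mathbb P$. If $i\le j$ and $Y\ge0$ is $\mathcal G_{jh}$-measurable, Hölder's inequality gives, $\mathbb Q$-a.s.,

$$\mathbb E_{\mathbb Q}[Y\mid\mathcal G_{ih}]=\mathbb E[\Lambda_i\cdots\Lambda_{j-1}Y\mid\mathcal G_{ih}]\le3^{j-i}\,\mathbb E[Y^{1/\sigma}\mid\mathcal G_{ih}]^\sigma. \tag{17}$$

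We first show that $A$ occurs often under $\mathbb Q$. Let $v_j:=\mathbb E_{\mathbb Q}V_{jh}^\sigma$. For $j\le0$ we have $v_j\le C_0$, because $\mathbb Q=\mathbb P$ on $\mathcal G_0$. By (17), (8) and (16), $v_{j+1}\le3C_0+v_j/2$. Hence $v_j\le6C_0$ for all $j$, and Markov's inequality gives $\mathbb Q(\Gamma_j)\ge1/2$. It follows that
$$\mathbb Q(A_j)\ge q^\sigma\mathbb Q(\Gamma_j)\ge q^\sigma/2\qquad(0\le j<N).$$

Next we show that no event occurs too often, however many tilted blocks precede it. Let $B\subseteq S^m$, $r:=\theta_m(B)$, and $B_t:=\{(X_{t+1},\dots,X_{t+m})\in B\}$. If $r=0$, then $\mathbb Q(B_t)=0$. Otherwise we look back a distance adapted to $B$, namely $L':=c_0^{-1}\log(1/r)$. Let $i$ be the largest integer with $ih\le t-L'$, and $j$ the smallest with $jh\ge t+m$. Then $j-i\le(m+L')/L_0+2$, and (7) gives
$$\mathbb P(B_t\mid\mathcal G_{ih})\le r+C_0rV_{ih}\le2C_0rV_{ih}.$$
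By (17) and (16),
$$\mathbb Q(B_t)\le3^{(m+L')/L_0+2}(2C_0r)^\sigma v_i\le C_1e^{\delta m}r^{\sigma_-}.$$

Finally we average over time, setting
$$\mu_m^N(B):=\frac1{Nh}\sum_{t=0}^{Nh-1}\mathbb Q(B_t).$$
We have shown that $(\mu_m^N)_m\in\mathcal C$ and $\mu_n^N(A)\ge q^\sigma/(2h)$. The two marginals of $\mu^N_{m+1}$ differ from $\mu^N_m$ by at most $1/(Nh)$ on every set. So any limit point $\mu$ as $N\to\infty$ lies in $\mathcal C_s$, and it satisfies $\mu_n(A)\ge q^\sigma/(2h)$. To finish, note that $h\le n(L_0+2+c_0^{-1}\log(1/q))$, which is at most a constant times $nq^{\sigma-\sigma_+}$. □

**Lemma 3.** *There is $c_2>0$ such that, for every $n$ and every $F\ge0$ with $\int F^bd\theta_n\le1$, some $\mu\in\mathcal C_s$ satisfies $\mu_n'\ge c_2F/n$.*

*Proof.* The set $\{\mu_n'-f:\mu\in\mathcal C_s,\ 0\le f\in L^\beta(\theta_n)\}$ is convex. It is weakly closed, being the sum of a compact set and a closed cone. Suppose that it does not contain $c_2F/n$. The Hahn–Banach theorem gives $\Phi\in L^{\beta/(\beta-1)}(\theta_n)$, necessarily nonnegative, with
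$$s:=\sup_{\mu\in\mathcal C_s}\int\Phi\,d\mu_n<\frac{c_2}n\int\Phi F\,d\theta_n\le\frac{c_2}n\|\Phi\|_{b/(b-1)}.$$
Lemma 2, applied to $\{\Phi>x\}$, shows that $xc_1\theta_n(\Phi>x)^{\sigma_+}\le ns$ for all $x>0$. Since $1/\sigma_+>b/(b-1)$, (14) gives $\|\Phi\|_{b/(b-1)}\le C_3ns/c_1$, where $C_3$ depends only on $b$ and $\sigma_+$. For $c_2:=c_1/C_3$ this is a contradiction. □

Let $\mu^{(n)}$ be the process that Lemma 3 provides for $F_n$, and put
$$\mu:=\sum_{n\ge1}\frac{\mu^{(n)}}{n(n+1)}.$$
Then $\mu\in\mathcal C_s$, and (13) holds with $c=c_2/2$. This proves Theorem 3.

## 6 Sharpness of the exponential rate

The proof of Lemma 2 looks back a distance proportional to $\log(1/r)$ in order to control an event of probability $r$. With slower mixing it would have to look back too far. The next theorem shows that this is not a defect of the method.

**Theorem 4.** *Let $\psi:\mathbb N\to(0,1]$ be nonincreasing, with $\log\psi(L)=o(L)$. There are a finite set $S$, a process $\theta\in\mathcal P_s$ with $\phi(L)=O(\psi(L))$, a function $g:S\to\mathbb R$, and a process $\nu\in\mathcal P_s$ with the following properties.*

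*(i) For every $\alpha>1$, $K_\alpha(g;\theta)$ is a limit and*
$$K_\alpha(g;\theta)>\sup_{\mu\in\mathcal P_s}\big(K_{\alpha-1}(g;\mu)-R_\alpha(\mu\|\theta)\big).$$

*(ii) For every $0<\alpha<1$ and $\beta>1$, $R_\alpha(\nu\|\theta)$ is a limit and is strictly smaller than the RHS of (11).* □

The idea is that $\theta$ monitors the frequency of certain rare words. When one of them has been too frequent for a very long time, the process reports this in a single bit. The report can be read from a much shorter window, so a competitor that keeps provoking reports has an infinite Rényi divergence rate. An undisguised report would spoil the φ-mixing rate. We therefore encrypt it, with a key that a gap in the observations conceals.

Let $\xi_t,W_t,W_t',Y_t$, $t\in\mathbb Z$, be independent fair bits. Put $\rho_t:=k$ if $\xi_{t-2k+1}\cdots\xi_t=0^k1^k$ for some $k\ge1$, which is then unique. Otherwise put $\rho_t:=0$. Let
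$$U_t:=\begin{cases}0&\text{if }\rho_t=0,\\2&\text{if }\rho_t\text{ is a positive square},\\1&\text{otherwise}.\end{cases}$$
A *run* is a maximal interval on which $U\ne0$. The variable $\rho_t$ is the length of the current run up to time $t$, so it can be read from $U$. A run that reaches length $k$ is preceded by at least $k$ zeros of $U$.

For $j\ge2$ put
$$k_j:=j^3,\qquad d_j:=\big\lfloor4^{k_j}e^{-j^2}/(2e)\big\rfloor,\qquad\ell_j:=r_jd_j,\qquad N_j:=j\ell_jd_j.$$
Here $r_j$ is a positive integer so large that
$$2N_je^{-r_j}\le2^{-j}\psi(4N_j).$$
Such an integer exists because $N_j$ is linear in $r_j$ and $\psi$ is subexponential. Note that $d_j>k_j$, that $k_{j+1}/k_j\to1$, and that $k_j^{-1}\log d_j\to\log4$.

Call $t$ a *$j$-hit* if $\rho_t=k_j$. A $j$-hit $t$ is *$r$-crowded* if, for each $1\le i\le r$, the interval $[t-id_j,t)$ contains at least $i$ $j$-hits. An $r_j$-crowded $j$-hit is a *trigger of level $j$*. Its *message* $m_t$ is $1$ if it is also $j\ell_j$-crowded, and $0$ otherwise. At a trigger of level $j$ set

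$$Z_t:=m_t+\sum_{i=0}^{\ell_j-1}W'_{t-i}W_{t-2i}\pmod2. \tag{18}$$

At all other times set $Z_t:=Y_t$.

Let $\theta$ be the law of $X_t:=(U_t,W_t,W_t',Z_t)$. The alphabet $S$ consists of the 24 possible values of $X_t$ and one more letter $*$, which $\theta$ does not use. Let $g:=3$ on letters with $U\in\{1,2\}$, and $g:=0$ on all other letters.

Two copies of $0^k1^k$ cannot overlap. Hence, for an interval $I$ of at most $2id_j$ integers,

$$\mathbb P(I\text{ contains at least }i\ j\text{-hits})\le\binom{2id_j}i4^{-k_ji}\le(2e\,d_j4^{-k_j})^i\le e^{-j^2i}. \tag{19}$$

## 7 Proof of Theorem 4

**Lemma 4.** *The process $\theta$ satisfies $\phi(L)=O(\psi(L))$.*

*Proof.* By monotonicity it suffices to show that $\phi(L)=O(\psi(2L))$ for $L$ divisible by $8$.

Construct $\tilde X$ by the same rules as $X$, after replacing all the driving bits at times $t\le0$ by $1$. Then $\tilde X$ is independent of the driving bits at those times. Its hits are the hits of $X$ whose word $0^k1^k$ lies at positive times, and we call these *fresh*. For each $j$, at most one $j$-hit of $X$ at a positive time is not fresh.

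Let $\tau$ be the first $t\ge2$ with $\xi_{t-1}\xi_t=10$. The word $0^k1^k$ does not contain $10$, so $\rho_t=\tilde\rho_t$ for $t\ge\tau$. Let $M_j$ be the number of $i\ge1$ for which $[1,2id_j]$ contains at least $i$ fresh $j$-hits. We discard three events, each determined by $(\xi_t)_{t>0}$.

- $\Omega_1:=\{\tau>L/2\}$. It has probability at most $(L/2+1)2^{-L/2}$.
- $\Omega_2$ is the event that, for some $j$ with $N_j>L/2$ and some $1\le t\le2N_j$, the interval $[t-\ell_j,t]$ contains at least $r_j$ fresh $j$-hits. By (19) and the choice of $r_j$, it has probability at most $\psi(2L)$.
- $\Omega_3:=\{\sum_jM_j>L/8\}$. On this event $M_j>L/(8j^2)$ for some $j\ge2$. By (19), $\mathbb P(M_j\ge i)\le2e^{-j^2i}$ for $i\ge1$. So $\mathbb P(\Omega_3)\le\sum_j2e^{-\max(j^2,L/8)}=O(e^{-L/16})$.

Fix the driving bits at times $t\le0$, and fix $(\xi_t)_{t>0}$ outside these three events. Let $T$ be the set of triggers $t>L$ of $X$ such that $[1,t]$ contains at most $r_j$ $j$-hits, where $j$ is the level of $t$. This set is determined by $\xi$.

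*The set $T$ is small.* Let $t\in T$ have level $j$, and let $i\le r_j$ be the number of $j$-hits in $[1,t]$. The interval $[t-id_j,t)$ contains at least $i$ $j$-hits, while $[1,t)$ contains only $i-1$. Hence $t\le id_j\le\ell_j$. Since $t>\tau$, the hit $t$ is fresh. If it is the $i'$-th fresh $j$-hit, then $i'\ge\max(1,i-1)\ge i/2$. So $t\le2i'd_j$, and $i'$ is counted in $M_j$. It follows that $|T|\le L/8$. Also $\tilde Z_t=Y_t$ for $t\in T$, because a trigger of $\tilde X$ needs $r_j+1$ hits in $[1,t]$.

*The processes agree off $T$.* After time $L$ the first three coordinates of $X$ and $\tilde X$ agree. Let $t>L$ with $t\notin T$. We claim that $Z_t=\tilde Z_t$, and that this value does not involve $W_1,\dots,W_{L/2}$.

The claim is clear if $t$ is not a hit. If $t$ is a $j$-hit and $t-N_j>L/2$, both bits are the same function of $(\rho,W,W')$ on $[t-N_j,t]$ and of $Y_t$. In the remaining case $N_j>L/2$ and $t\le2N_j$. Outside $\Omega_2$, such a $t$ is not a trigger of $\tilde X$. Suppose it were a trigger of $X$. As $t\notin T$, the last $r_j+1$ $j$-hits up to time $t$ would lie at positive times, and they would lie in $[t-\ell_j,t]$. At least $r_j$ of them would be fresh, which is again excluded. So $Z_t=\tilde Z_t=Y_t$.

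*The gap conceals the bits on $T$.* This step adapts the usual argument for hashing by a random Toeplitz matrix [10]. For $t\in T$, view $Z_t$ as an affine function of $(W_s)_{1\le s\le L/2}$ over $\mathbb F_2$. Since $t\le\ell_j$, the coefficient of $W_s$ is $W'_{(t+s)/2}$ if $s\equiv t\pmod2$, and is $0$ otherwise.

Add the coefficient vectors over a nonempty subset of $T$ with largest element $t^*$. Consider the $L/4$ coordinates with $s\equiv t^*\pmod 2$, in increasing order. Each contains a bit $W'_{(t^*+s)/2}$ that appears in no earlier one, so these coordinates are independent fair bits. A union bound shows that the coefficient vectors are linearly dependent with probability at most $2^{L/8-L/4}$.

Suppose they are independent, and condition on all driving bits other than $W_1,\dots,W_{L/2}$ and $(Y_t)_{t\in T}$. Then both $(Z_t)_{t\in T}$ and $(\tilde Z_t)_{t\in T}$ are uniformly distributed. All other coordinates after time $L$ are determined, and they agree.

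Thus, whatever the past, the conditional law of $(X_t)_{t>L}$ is within total variation distance
$$\mathbb P(\Omega_1\cup\Omega_2\cup\Omega_3)+2^{-L/8}=O(\psi(2L))$$
of the law of $(\tilde X_t)_{t>L}$. The coefficient $\phi(L)$ is at most twice this quantity. □

Let $E_n:=\{U_1,\dots,U_n\in\{1,2\}\}$, so that $\theta(E_n)=\sum_{k\ge n}4^{-k}$ for $n\geq 1$. In contrast to Corollary 1, no competitor with a finite rate can make these events exponentially more likely.

**Lemma 5.** *If $\mu\in\mathcal P_s$ and $R_\beta(\mu\|\theta)<\infty$ for some $\beta>1$, then $\mu(E_n)\le4^{-n+o(n)}$.*

*Proof.* By (5) there are $C<\infty$ and $s>0$ such that

$$\mu(B)\le e^{Cm}\theta(B)^s \tag{20}$$

for every event $B$ depending on $m$ consecutive coordinates. In particular $\mu$ does not use the letter $*$. Under $\mu$, define $\rho_t\in\{0,1,\dots,\infty\}$ as the current run length of $U$, and define hits, triggers and messages as before. For each level these depend on finitely many coordinates, so (18) holds $\mu$-a.s.

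We first show that $\mu(\rho_0=\infty)=0$. This event is invariant up to null sets, and on it $U$ never vanishes. A stretch of $n$ nonzero symbols of positive $\theta$-probability contains at most $\sqrt n+1$ twos. By stationarity, $U\equiv1$ a.s. on the event. But $m$ consecutive positive nonsquares all exceed $m^2/4$, so
$$\theta(U_1=\dots=U_m=1)\le2\cdot4^{-m^2/4}.$$
Now let $m\to\infty$ in (20).

Next suppose that $\mu(\rho_0=k_j)\ge2/d_j$ for some $j$. Put $f_t:=1\{\rho_t=k_j\}-1/d_j$ and
$$\Gamma:=\{f_0+f_{-1}+\dots+f_{-i}\ge0\text{ for all }i\ge0\}.$$
The maximal ergodic theorem, applied to $-f_0$, gives $\int_{\Gamma^c}f_0\,d\mu\le0$. Hence
$$\mu(\Gamma)\ge\int_\Gamma f_0\,d\mu\ge1/d_j.$$
On $\Gamma$, time $0$ is a $j$-hit and each interval $[-id_j,0]$ contains at least $i+1$ $j$-hits. So $0$ is a trigger with message $1$.

Let $B_j$ be the event that $0$ is a trigger of level $j$ and that
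$$Z_0+\sum_{i=0}^{\ell_j-1}W'_{-i}W_{-2i}=1\pmod 2.$$
This event depends only on the coordinates in $(-2\ell_j,0]$. By (18), $\mu(B_j)\ge1/d_j\ge e^{-\ell_j}$. Under $\theta$, the event $B_j$ forces $0$ to be $j\ell_j$-crowded, so (19) gives $\theta(B_j)\le e^{-j\ell_j}$. Then (20) yields $j\le(2C+1)/s$.

So $\mu(\rho_0=k_j)<2/d_j$ for all large $j$. By stationarity, $\mu(\rho_0=k)$ is nonincreasing in $k\ge1$. Since $k_{j+1}/k_j\to1$, we obtain $\mu(\rho_0=k)\le4^{-k+o(k)}$. Summing over $k\ge n$ proves the lemma. □

We can now prove (i). Let $i$ be the number of times in $[1,n]$ that belong to the first run meeting $[1,n]$, with $i=0$ if there is no such run. Each later run is preceded, inside $[1,n]$, by at least as many zeros as it has times in $[1,n]$. So $G_n\le3(n+i)/2$.

For $\mu$ as in Lemma 5, a given value of $i$ has probability at most $n\mu(E_i)$, where $E_0$ is the whole space. For every $a>0$ it follows that

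$$K_a(g;\mu)\le\max\Big\{\frac32,\ 3-\frac{\log4}a\Big\}. \tag{21}$$

When $a\ge1$ the second term is the larger one, because $\log4<3/2$. For $\mu=\theta$ the event $E_n$ supplies a matching lower bound. Hence $K_\alpha(g;\theta)=3-(\log4)/\alpha$ for $\alpha\geq 1$, and this is a limit. If $\alpha>1$, then by (21) the supremum in (i) is at most
$$\max\Big\{\frac32,\ 3-\frac{\log4}{\alpha-1}\Big\},$$
which is strictly smaller.

For (ii), let $\nu^{(n)}$ consist of independent words with law $\theta_n(\cdot\mid E_n)$, separated by single letters $*$, with a uniformly random phase. Put $\nu:=\sum_{n\ge1}\nu^{(n)}/(n(n+1))$. Then
$$\nu_n\ge(n+1)^{-3}\theta_n(\cdot\mid E_n),$$
and every word without $*$ that $\nu_n$ charges belongs to $E_n$. These two facts and Hölder's inequality give
$$(n+1)^{-3\alpha}\theta(E_n)^{1-\alpha}\le H_\alpha(\nu_n\|\theta_n)\le\theta(E_n)^{1-\alpha}.$$
So $R_\alpha(\nu\|\theta)=(\log4)/\alpha$, and this is a limit.

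If $R_\beta(\mu\|\theta)<\infty$, then in the same way $H_\gamma(\mu_n\|\nu_n)\le\mu(E_n)^\gamma$. Lemma 5 gives $R_\gamma(\mu\|\nu)\ge(\log4)/(1-\gamma)$. Since $1-\gamma=\alpha(\beta-1)/(\beta-\alpha)$,
$$J(\mu)\ge\frac\beta{\beta-1}\cdot\frac{\log4}\alpha.$$
This bound does not depend on $\mu$ and exceeds $R_\alpha(\nu\|\theta)$. Theorem 4 is proved.

## 8 Concluding remarks

Formula (3) behaves differently on the two sides of order one. Below one it needs no mixing, provided its LHS is a limit. Above one it holds under exponential φ-mixing, and no slower rate guarantees it. At order one even exponential φ-mixing is insufficient.

Our competitors are mixtures over time horizons. We have not shown that they can be chosen ergodic, nor that their own rates are limits. Theorem 4 uses the convention (6). It therefore applies to all competitors whose Rényi divergence rate is a limit, but it does not address rates defined as lower limits. It would also be interesting to find the analogous thresholds for weaker notions of mixing, and for random fields, where the sequential tilting of Section 5 is not available.

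## Appendix A. Proof of Lemma 1

Fix $n$ and omit it from the notation. Let $\mu':=d\mu/d\theta$, and let $\nu'$ be the density of the part of $\nu$ that is absolutely continuous with respect to $\theta$. With $u:=\gamma/\beta$, (9) gives $\alpha(1-u)=1-\gamma$. So, where both densities are positive,
$$(\mu')^\gamma(\nu')^{1-\gamma}=\big((\mu')^\beta\big)^u\big((\nu')^\alpha\big)^{1-u}.$$

If $\alpha<1$, then $0<u<1$, and Hölder's inequality gives
$$H_\gamma(\mu\|\nu)\le H_\beta(\mu\|\theta)^uH_\alpha(\nu\|\theta)^{1-u}.$$
When $\alpha<0$ we may assume here that $\theta\preceq\nu$, since otherwise the RHS is infinite.

If $\alpha>1$, then $u<0$ and the reverse inequality holds. To see this we may assume $\nu\preceq\mu$, since otherwise $H_\gamma(\mu\|\nu)=\infty$. Solve the identity above for $(\nu')^\alpha$, and apply Hölder's inequality on $\{\nu'>0\}$.

Now take logarithms and divide by $(\gamma-1)(1-\alpha)$, which is negative exactly when $0<\alpha<1$. For $\alpha>0$ the result is
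$$R_\alpha(\nu\|\theta)\le\frac\beta\alpha R_\beta(\mu\|\theta)+\frac\beta{\beta-\alpha}R_\gamma(\mu\|\nu).$$
For $\alpha<0$ it is
$$\frac\beta{\beta-\alpha}R_\gamma(\mu\|\nu)\le R_\alpha(\nu\|\theta)+\frac\beta{|\alpha|}R_\beta(\mu\|\theta).$$
All coefficients are positive, so both inequalities pass to upper limits. □

## Appendix B. Proof of Theorem 1(ii)

We concatenate independent blocks with a random phase. This is a standard device, used for Rényi entropy rates in [7].

For a word $w$ of length $n$, let $G(w)$ be the value of $G_n$ at $w$, taken to be $0$ if $n<k$. With $\kappa:=k\|g\|$ we have $|G(uv)-G(u)-G(v)|\le\kappa$. The numbers $M_n:=\sup_{S^n}G$ therefore satisfy $|M_{m+n}-M_m-M_n|\le\kappa$, and $g^*:=\lim M_n/n$ exists.

Put $\Delta(w):=M_n-G(w)\ge0$. Then $|\Delta(uv)-\Delta(u)-\Delta(v)|\le2\kappa$. Consequently, if $w$ is a contiguous subword of $w_1\cdots w_r$,

$$\Delta(w)\le\sum_{i=1}^r\big(\Delta(w_i)+4\kappa\big). \tag{22}$$

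Let $t:=1-\alpha>0$ and $y_n:=\int e^{-\alpha\Delta}d\theta_n$. Since $\alpha<1$ and $\Delta\ge0$, the measure $y_n^{-1}e^{-\Delta}\theta_n$ has mass at most $1$. Complete it to a probability measure $\pi_n$ by placing the missing mass on a word with $\Delta\le1$. Then
$$\int e^{t\Delta}d\pi_n\le1+e^t.$$

Let $\nu^{(n)}$ consist of independent $\pi_n$-blocks with a uniformly random phase. For $N\geq 1$ put
$$\nu:=\sum_{n\ge N}\frac N{n(n+1)}\nu^{(n)}.$$
In each component, a window of length $m$ meets at most $m/N+2$ blocks. By (22),
$$\int e^{t\Delta}d\nu_m\le A^{m/N+2},\qquad A:=e^{4t\kappa}(1+e^t).$$
Therefore
$$K_{\alpha-1}(g;\nu)\ge g^*-\frac{\log A}{tN}.$$

For $n\ge N$ we have $\nu_n\ge c_ny_n^{-1}e^{-\Delta}\theta_n$, where $c_n:=(n+1)^{-3}$. So $H_\alpha(\nu_n\|\theta_n)$ is at least $c_n^\alpha y_n^{1-\alpha}$ if $0<\alpha<1$, and at most this quantity if $\alpha<0$. In both cases,
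$$R_\alpha(\nu_n\|\theta_n)\le-\frac{\log y_n}\alpha+O(\log n)=M_n-\frac1\alpha\log\int e^{\alpha G_n}d\theta_n+O(\log n).$$
Since $K_\alpha(g;\theta)$ is a limit, $R_\alpha(\nu\|\theta)\le g^*-K_\alpha(g;\theta)$. Hence
$$K_{\alpha-1}(g;\nu)-R_\alpha(\nu\|\theta)\ge K_\alpha(g;\theta)-\frac{\log A}{tN}.$$
Let $N\to\infty$. The opposite inequality follows from (4). □

## Appendix C. Proof of Proposition 1

We use the bound $D(P\|Q)\ge P(B)\log(1/Q(B))-\log2$. It shows that if $D(\mu\|\zeta)<\infty$ and $\zeta(1^m)\le Ce^{-cm^2}$, then $\mu$ gives no mass to the constant sequence $1$.

(i) Let $\theta$ be the law of the process $U$ of Section 6, and let $g:=3\cdot1\{U\ne0\}$. Since $U_t=\tilde U_t$ for $t\ge\tau$, we have $\phi(L)\le2\mathbb P(\tau>L)$, which decays exponentially. The computation following (21) shows that $K_1(g;\theta)=3-\log4>3/2$, and that this is a limit.

Suppose $D(\mu\|\theta)<\infty$. The first step in the proof of Lemma 5, with the observation above in place of (20), shows that $\rho_0<\infty$ holds $\mu$-a.s. The map $t\mapsto t-2\rho_t+1$ commutes with the shift, and it sends the times with $U_t\ne0$ injectively to times with $U_t=0$. By stationarity, $\mu(U_0\ne0)\le1/2$. So the RHS of (2) is at most $3/2$.

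(ii) Let $\theta$ be i.i.d. with $\theta_1(1)=9/10$. For $r\ge1$ let $\nu^{(r)}$ be uniform on the orbit of the periodic sequence with period $(1^r0)^{r^3}0^{r^4}$. Let $\nu$ be the mixture of these processes with weights proportional to $e^{-r^2}$.

The sums $\sum_w\nu_n(w)^\alpha$ are bounded in $n$, so
$$H_\alpha(\nu_n\|\theta_n)=O\big((9/10)^{(1-\alpha)n}\big).$$
For $r=\lceil n^{1/4}\rceil$, the first $n$ letters of the period contain $o(n)$ zeros and have $\nu$-probability at least $e^{-O(\sqrt n)}$. Hence $R_\alpha(\nu\|\theta)=\alpha^{-1}\log(10/9)$, and this is a limit.

If $D(\mu\|\nu)<\infty$, then $\mu$ is carried by the closure of the union of the orbits. In any point of this closure that lies outside the orbits, the zeros form an interval, possibly empty. So $\mu$ is a mixture of the $\nu^{(r)}$ and the two constant sequences. Since $\nu(1^m)=O(e^{-m^2})$, the constant sequence $1$ has no mass. Therefore $\mu_1(1)\le1/2$. As $\theta$ is i.i.d.,
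$$D(\mu\|\theta)\ge D(\mu_1\|\theta_1)\ge\log(5/3).$$
The RHS of (1) is thus at least $\alpha^{-1}\log(5/3)$, which exceeds the LHS. □
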